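# A Short Proof of the Approximation Bounds for Complex Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Li and Zhang proved that, for fixed $d\ge2$ and $m\ge3$, the real part of a complex $d$-linear form can be approximately maximized over the $m$-th roots of unity in randomized polynomial time, with ratio $\tau_m^{d-2}(2\tau_m-1)(n_1\cdots n_{d-2})^{-1/2}$. Here $n_1\le\cdots\le n_d$ are the dimensions and $\tau_m=\frac{m^2}{4\pi}\sin^2\frac\pi m$. We give a short, self-contained proof, which also removes the factor $\tau_m^{d-2}$. The first $d-2$ variables are chosen among the columns of a Fourier matrix, and the last two come from one Gaussian rounding, analyzed by Rietz's projection argument. We also recover their ratios for the unit circle, the sphere, homogeneous polynomials and conjugate forms, under the same or weaker hypotheses. The one exception is the constant $0.7118$ for bilinear forms on the unit circle, which they quote from earlier work and which we neither reprove nor use.

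**Keywords:** polynomial optimization, complex tensor, approximation algorithm, Fourier matrix, semidefinite relaxation.

**Mathematics Subject Classification:** 90C59, 90C10, 15A69, 90C22.

## 1 Introduction

Polynomial optimization in complex variables appears in radar waveform design, in control, and in the study of quantum entanglement. The models are NP-hard in general, and the early approximation results concern degree two. Zhang and Huang [14] and So et al. [13] treated positive semidefinite Hermitian forms over the $m$-th roots of unity, and Huang and Zhang [9] treated bilinear forms. Jiang, Li and Zhang [10] extended the theory to every fixed degree. Their central result [10, Theorem 3.4] is the ratio

$$\tau_m^{d-2}\,(2\tau_m-1)\Big(\prod_{k=1}^{d-2}n_k\Big)^{-\frac12},\qquad \tau_m=\frac{m^2}{4\pi}\sin^2\frac{\pi}{m},\tag{1}$$

for $d$-linear forms over the $m$-th roots of unity, where $d\ge2$ and $m\ge3$. Their other results adapt this theorem to further constraints, or transfer it to polynomials by the tensor relaxation method of He et al. [7].

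The proof of (1) in [10] is an induction on $d$. Each step merges two vector variables into a matrix and later separates them by a Gaussian decomposition routine. The analysis imports three results: the closed formula of [14] for the correlation of two rounded Gaussians, a lower estimate of that formula, and the bilinear theorem of [9].

A second approach, used by Khot and Naor [11] for real cubic forms, fixes all but two variables by random sampling. Fu et al. [2] carried it over to the complex domain and gained a factor of order $\sqrt{\ln n_k}$ for each sampled variable. Their analysis needs a tail bound, which they derive from the Paley–Zygmund and Berry–Esseen inequalities. In the real domain, sampling has also been replaced by the enumeration of explicit hitting sets. He et al. [6] did this for the Euclidean sphere, and Guan et al. [3] did it for $\ell_p$-spheres with the help of Hadamard matrices.

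In this paper we prove (1), without the factor $\tau_m^{d-2}$, from two orthogonality relations.

- The rows of a Fourier matrix are orthogonal. Hence every $x\in\mathbb C^n$ is a combination of fewer than $mn$ fixed feasible vectors, with coefficients of total modulus at most $\|x\|$. The triangle inequality then reduces degree $d$ to degree two in one step.
- A rounded Gaussian is a multiple of that Gaussian plus an orthogonal remainder. The remainders form another solution of the same semidefinite program, so their contribution is bounded by its optimal value.

The proof occupies Section 3.1 and includes the bilinear case. It needs no induction, decomposition routine, correlation formula or tail bound.

Both ingredients have precedents. The first is a complex relative of the hitting sets in [3, 6]. The second is the argument of Rietz [12], which Alon and Naor [1] made algorithmic; see [13] for a related analysis over roots of unity. The resulting bilinear ratio $2\tau_m-1$ is that of [9]. Our contribution is to observe that the two fit together with no loss: the Fourier columns are already feasible, and the semidefinite relaxation absorbs the phases of their coefficients. We do not recover the logarithmic gain of [2].

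## 2 Models, notations, and organization

We write $\langle u,w\rangle=w^{\mathrm H}u$ and $\|u\|=\langle u,u\rangle^{1/2}$. A tensor $\mathcal F\in\mathbb C^{n_1\times\cdots\times n_d}$, with $d\ge2$ and $n_1\le\cdots\le n_d$, defines the multilinear form

$$L(x^1,\dots,x^d)=\sum_{i_1,\dots,i_d}\mathcal F_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d}.$$

If $\mathcal F\in\mathbb C^{n^d}$ is invariant under all permutations of its indices, it defines the homogeneous polynomial $H(x)=L(x,\dots,x)$.

A tensor $\mathcal F\in\mathbb C^{n^{2d}}$, with $d\ge1$, is *conjugate partial-symmetric* if it is symmetric in its first $d$ indices and in its last $d$ indices, and exchanging the two groups conjugates its entries. It defines the real-valued *conjugate form* $C(x)=L(\overline x,\dots,\overline x,x,\dots,x)$, with $d$ arguments of each kind. We call $H$ or $C$ *square-free* if every entry of its tensor with a repeated index vanishes.

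Let $\omega_m=e^{2\pi\boldsymbol i/m}$. Let $\mathbf\Omega_m$ be the set of $m$-th roots of unity, $\mathbf\Omega_\infty$ the unit circle, and $\mathbf S^n$ the unit sphere of $\mathbb C^n$. As in [10], the letters $L,H,C$ name the problems of maximizing $\operatorname{Re}L$, $\operatorname{Re}H$ and $C$. A subscript $m$, $\infty$ or $S$ indicates that each vector variable lies in $\mathbf\Omega_m^n$, $\mathbf\Omega_\infty^n$ or $\mathbf S^n$ of the appropriate dimension. The integers $d$ and $m\ge3$ are fixed.

**Definition 2.1** *Let $(P)$ be the problem $\max_{x\in X}p(x)$, with maximum $v(P)$ and minimum $\underline v(P)$. An algorithm with output $\hat x\in X$ has*

*(1) ratio $\tau$ if $v(P)\ge0$ and $\mathsf E\,p(\hat x)\ge\tau\,v(P)$;*

*(2) relative ratio $\tau$ if $\mathsf E\,p(\hat x)-\underline v(P)\ge\tau\,(v(P)-\underline v(P))$.*

Guarantees for randomized algorithms are thus in expectation, as in [10, Theorem 3.4]. We also follow [10] in treating semidefinite programs and singular value decompositions as exactly solvable in polynomial time. Appendix B shows that approximate semidefinite solutions suffice.

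The numbers $\tau_m=\frac\pi4\big(\frac m\pi\sin\frac\pi m\big)^2$ increase from $\tau_3=\frac{27}{16\pi}>\frac12$ to $\tau_\infty:=\frac\pi4$. Put $\rho_m=2\tau_m-1$ for $3\le m\le\infty$, and

$$\kappa_L=\Big(\prod_{k=1}^{d-2}n_k\Big)^{-\frac12},\qquad \kappa_H=d!\,d^{-d}n^{-\frac{d-2}2},\qquad \kappa_C=(d!)^2(2d)^{-2d}n^{-(d-1)}.$$

Table 1 lists the results. The main one is Theorem 3.4.

*Table 1: Approximation ratios and where they are proved*

| Section | Model | Theorem | Hypothesis here | Ratio in [10] | Ratio here |
|---|---|---|---|---|---|
| 3.1 | $(L_m)$ | 3.4 | none | $\tau_m^{d-2}\rho_m\kappa_L$ | $\rho_m\kappa_L$ |
| 3.2 | $(L_\infty)$ | 3.5 | none | $0.7118\,\tau_\infty^{d-2}\kappa_L$ | $\rho_\infty\kappa_L$ |
| 3.3 | $(L_S)$ | 3.6 | none | $\kappa_L$ | $\kappa_L$ |
| 4.1 | $(H_m)$ | 4.4 | square-free, $m\mid(d-1)$ | $\tau_m^{d-2}\rho_m\kappa_H$ | $\rho_m\kappa_H$ |
| 4.2 | $(H_\infty)$ | 4.5 | none | $0.7118\,\tau_\infty^{d-2}\kappa_H$ | $\rho_\infty\kappa_H$, times $\frac32$ if $d=2$ |
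| 4.2 | $(H_S)$ | 4.5 | none | $\kappa_H$ | $\kappa_H$ |
| 5.1 | $(C_m)$ | 5.2 | convex | $\tau_m^{2d-2}\rho_m\kappa_C$ | $2\rho_m\kappa_C$ |
| 5.1 | $(C_\infty)$ | 5.2 | convex | $0.7118\,\tau_\infty^{2d-2}\kappa_C$ | $2\rho_\infty\kappa_C$ |
| 5.2 | $(C_S)$ | 5.3 | nonnegative | $\kappa_C$ | $2\kappa_C$ |

Theorems 4.4, 5.2 and 5.3 also cover the case $m\nmid2d$ and the relative ratios of [10].

## 3 Complex multilinear form optimization

### 3.1 Multilinear form in the $m$-th roots of unity

We consider the model

$$(L_m)\qquad\max\ \operatorname{Re}L(x^1,\dots,x^d)\quad\text{s.t.}\quad x^k\in\mathbf\Omega_m^{n_k},\ k=1,\dots,d.$$

The Fourier matrix $(\omega_m^{ab})_{0\le a,b<m}$ has entries in $\mathbf\Omega_m$ and orthogonal rows, and so do its Kronecker powers. Given $n$, take the smallest power whose order $N$ is at least $n$, and let $\Phi_n$ consist of its first $n$ rows. Then

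$$\Phi_n\in\mathbf\Omega_m^{n\times N},\qquad N<mn,\qquad\Phi_n\Phi_n^{\mathrm H}=NI.$$

**Lemma 3.1** *Every $x\in\mathbb C^n$ can be written as $x=\Phi_nc$ with $\sum_s|c_s|\le\|x\|$.*

*Proof.* Take $c=\Phi_n^{\mathrm H}x/N$. Then $\Phi_nc=x$ and $\|c\|^2=\|x\|^2/N$. By the Cauchy–Schwarz inequality, $\sum_s|c_s|\le\sqrt N\|c\|=\|x\|$. □

For a matrix $A\in\mathbb C^{n\times n'}$, let

$$\sigma(A)=\max\Big\{\operatorname{Re}\sum_{i,j}A_{ij}\langle u_i,w_j\rangle\ :\ u_i,w_j\in\mathbf S^{n+n'}\Big\}.$$

This is a semidefinite program in the Gram matrix of the vectors. If $a_i,b_j$ are vectors of a common norm $t$ in any complex Hilbert space, then

$$\Big|\sum_{i,j}A_{ij}\langle a_i,b_j\rangle\Big|\le t^2\sigma(A).\tag{2}$$

Indeed, they span a space of dimension at most $n+n'$, and multiplying all $a_i$ by one phase makes the sum nonnegative.

**Lemma 3.2** *Let $3\le m\le\infty$. Random vectors $\hat y\in\mathbf\Omega_m^{n}$ and $\hat z\in\mathbf\Omega_m^{n'}$ with $\mathsf E\operatorname{Re}\hat y^{\mathrm T}A\hat z\ge(2\tau_m-1)\sigma(A)$ can be generated in polynomial time.*

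*Proof.* Let $g\in\mathbb C^{n+n'}$ have independent entries with density $\pi^{-1}e^{-|\zeta|^2}$. Put $g_u=u^{\mathrm T}g$, so that $\mathsf E\,g_u\overline{g_w}=\langle u,w\rangle$. Write $\phi(\zeta)$ for a point of $\mathbf\Omega_m$ nearest to $\zeta$.

For a unit vector $u$, the argument of $g_u$ is uniform and independent of $|g_u|$, and $\mathsf E|g_u|=\sqrt\pi/2$. Therefore

$$\mathsf E\,\phi(g_u)\overline{g_u}=\frac{\sqrt\pi}2\cdot\frac m{2\pi}\int_{-\pi/m}^{\pi/m}e^{\boldsymbol i\theta}\,d\theta=\sqrt{\tau_m},\tag{3}$$

where the angular average is $1$ if $m=\infty$.

By (3), the remainder $r_u=\phi(g_u)-\sqrt{\tau_m}\,g_u$ is orthogonal to $g_u$ in $L^2$, and $\mathsf E|r_u|^2=1-\tau_m$. It is also orthogonal to $g_w$ when $w\perp u$, because $g_w$ is then centered and independent of $g_u$. By linearity it is orthogonal to every $g_w$. Hence, for unit vectors $u$ and $w$,

$$\mathsf E\,\phi(g_u)\overline{\phi(g_w)}=\tau_m\langle u,w\rangle+\mathsf E\,r_u\overline{r_w}.$$

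Let $u_i,w_j$ attain $\sigma(A)$, and output $\hat y_i=\phi(g_{u_i})$ and $\hat z_j=\overline{\phi(g_{w_j})}$. Applying (2) to the remainders, as vectors of $L^2$, gives

$$\mathsf E\operatorname{Re}\hat y^{\mathrm T}A\hat z=\tau_m\sigma(A)+\operatorname{Re}\sum_{i,j}A_{ij}\,\mathsf E\,r_{u_i}\overline{r_{w_j}}\ \ge\ \tau_m\sigma(A)-(1-\tau_m)\sigma(A).\qquad\square$$

**Algorithm 3.3**

- *Input: the tensor $\mathcal F$.*
- *For each tuple $s=(s_1,\dots,s_{d-2})$, fix $x^k$ to be column $s_k$ of $\Phi_{n_k}$ for $k\le d-2$. Let $A_s$ be the matrix of the remaining bilinear form $L(x^1,\dots,x^{d-2},\cdot,\cdot)$.*
- *Choose $s$ with the largest $\sigma(A_s)$, and call its columns $\hat x^1,\dots,\hat x^{d-2}$.*
- *Apply Lemma 3.2 to this $A_s$ to obtain $\hat x^{d-1},\hat x^d$.*
- *Output: $(\hat x^1,\dots,\hat x^d)$.*

When $d=2$, the only matrix considered is $\mathcal F$ itself.

**Theorem 3.4** *For fixed integers $d\ge2$ and $m\ge3$, Algorithm 3.3 runs in polynomial time and returns a feasible solution of $(L_m)$ with*

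$$\mathsf E\operatorname{Re}L(\hat x^1,\dots,\hat x^d)\ge(2\tau_m-1)\Big(\prod_{k=1}^{d-2}n_k\Big)^{-\frac12}v(L_m).$$

*Proof.* All output entries lie in $\mathbf\Omega_m$. The algorithm solves at most $\prod_{k\le d-2}(mn_k)$ semidefinite programs of order $n_{d-1}+n_d$.

Let $(x^1,\dots,x^d)$ be optimal. For $k\le d-2$, Lemma 3.1 gives $x^k=\Phi_{n_k}c^k$ with $\sum_j|c^k_j|\le\sqrt{n_k}$. Inequality (2) in the Hilbert space $\mathbb C$ gives $|(x^{d-1})^{\mathrm T}A_sx^d|\le\sigma(A_s)$. By multilinearity,

$$v(L_m)=\operatorname{Re}\sum_sc^1_{s_1}\cdots c^{d-2}_{s_{d-2}}\,(x^{d-1})^{\mathrm T}A_sx^d\ \le\ \Big(\prod_{k=1}^{d-2}\sqrt{n_k}\Big)\max_s\sigma(A_s).\tag{4}$$

By Lemma 3.2, the expected value of the output is at least $(2\tau_m-1)\max_s\sigma(A_s)$. □

The objective averages to zero over the feasible set, so $v(L_m)\ge0$. Since $\tau_m<1$, Theorem 3.4 contains (1) for every $d\ge2$ and improves it for $d\ge3$. This completes the proof of the main theorem.

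### 3.2 Multilinear form with unity constraints

**Theorem 3.5** *$(L_\infty)$ has a randomized polynomial-time algorithm with ratio $\rho_\infty\kappa_L=(\frac\pi2-1)\kappa_L$.*

*Proof.* Build the matrices $\Phi_{n_k}$ from cube roots of unity, and use Lemma 3.2 with $m=\infty$. The proof of Theorem 3.4 is unchanged. □

For $d\ge3$ this improves [10, Theorem 3.6], because $0.7118\cdot\frac\pi4<0.56<\frac\pi2-1$. For $d=2$ it is weaker than the ratio $0.7118$ that [10] quotes from [9]. To four digits, that number is the reciprocal of Haagerup's bound [4] on the complex Grothendieck constant; see [8] for recent progress. We do not reprove this bilinear result.

### 3.3 Multilinear form with spherical constraints

On the sphere, the standard basis takes the place of the Fourier columns, as in the real case [6].

**Theorem 3.6** *$(L_S)$ has a deterministic polynomial-time algorithm with ratio $\kappa_L$.*

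*Proof.* Replace $\Phi_{n_k}$ by the identity matrix, and $\sigma(A_s)$ by the largest singular value of $A_s$. Since $\sum_j|x_j|\le\sqrt n$ on $\mathbf S^n$, inequality (4) holds for $v(L_S)$. A singular value decomposition of the best $A_s$ gives unit vectors for which $(\hat x^{d-1})^{\mathrm T}A_s\hat x^d$ equals its largest singular value. □

## 4 Complex homogeneous polynomial optimization

We now pass from multilinear forms to polynomials. The route follows [7, 10], and Lemmas 4.1, 4.2 and 5.1 are versions of lemmas in [10]. We prove them again to keep the paper self-contained.

In this section and the next, the feasible set $X$ comes with a constant $\rho$ and an integer $q$:

$$(X,\rho,q)=(\mathbf\Omega_m^n,\rho_m,m),\qquad(\mathbf\Omega_\infty^n,\rho_\infty,3),\qquad\text{or}\qquad(\mathbf S^n,1,3).$$

In each case $X$ is invariant under conjugation and under multiplication by $\mathbf\Omega_q$, and $0\in\operatorname{conv}X$. The first lemma is proved in Appendix A.

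**Lemma 4.1** *Let $x^1,\dots,x^d\in X$, and let $\xi$ be uniform on $\mathbf\Omega_q^d$. Put $x_\xi=\frac1d\sum_k\xi_kx^k\in\operatorname{conv}X$ and $\chi=\prod_k\overline{\xi_k}$. Then*

$$\mathsf E_\xi\,\chi H(x_\xi)=d!\,d^{-d}L(x^1,\dots,x^d)\qquad\text{and}\qquad\mathsf E_\xi\,\overline\chi H(x_\xi)=0.$$

The next two lemmas lead from $\operatorname{conv}X$ back to $X$. In both, $(P)$ is the problem $\max_Xp$, where $p$ is a real-valued polynomial of fixed degree in $x$ and $\overline x$.

**Lemma 4.2** *Let $X=\mathbf\Omega_m^n$ with $3\le m\le\infty$, and let $y\in\operatorname{conv}X$. If $p$ is convex in each complex coordinate, then some $z\in X$ with $p(y)\le p(z)$ can be found in polynomial time. If $p$ is real-affine in each complex coordinate, then moreover*

$$\underline v(P)\le p(y)\le p(z).\tag{5}$$

*Proof.* Replace the coordinates of $y$, one at a time, by the best point of $\mathbf\Omega_m$. For $m=\infty$, use the better endpoint of a diameter through that coordinate. By convexity, $p$ never decreases. In the affine case the same argument applies to $-p$, which gives the lower bound. □

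**Lemma 4.3** *Suppose that $p(0)=0$, and that from every $y\in\operatorname{conv}X$ one can compute $z\in X$ satisfying (5). Let $Y\subseteq\operatorname{conv}X$ be a random finite set with $\mathsf E[\max_Yp-\min_Yp]\ge\tau\,v(P)$, where $0<\tau\le1$. Then the point $z$ computed from the best $y\in Y\cup\{0\}$ has relative ratio $\tau/2$.*

*Proof.* Put $\Delta=\mathsf E\,p(z)-\underline v(P)$. By (5), $\Delta\ge\tau\,v(P)$. Also $p(z)\ge p(0)=0\ge\underline v(P)$, so $\Delta\ge-\tau\,\underline v(P)$. Average the two inequalities. □

Let $(P)$ be $(H_m)$, $(H_\infty)$ or $(H_S)$. Maximizing $\operatorname{Re}L$ over $X^d$ is a relaxation of $(P)$. Let $x^1,\dots,x^d$ be the solution that Section 3 gives for this relaxation, and put $\lambda=d!\,d^{-d}\operatorname{Re}L(x^1,\dots,x^d)$. Then

$$\mathsf E\,\lambda\ge\rho\,\kappa_H\,v(P).\tag{6}$$

By Lemma 4.1, enumerating the $q^d$ values of $\xi$ yields $y\in\operatorname{conv}X$ and $\beta\in\mathbf\Omega_q$ with

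$$|H(y)|\ge\operatorname{Re}\beta H(y)\ge\lambda.\tag{7}$$

### 4.1 Homogeneous polynomial in the $m$-th roots of unity

**Theorem 4.4** *Let $H$ be square-free. Then $(H_m)$ has a randomized polynomial-time algorithm with*

*(1) ratio $\rho_m\kappa_H$ if $m\mid(d-1)$;*

*(2) ratio $\frac12\rho_m\kappa_H$ if $m\nmid2d$;*

*(3) relative ratio $\frac12\rho_m\kappa_H$ for every $m\ge3$.*

*Proof.* The function $\operatorname{Re}H$ is real-affine in each coordinate, so Lemma 4.2 applies. In particular, $v(H_m)\ge\operatorname{Re}H(0)=0$.

In the first case $\beta^d=\beta$, so $\operatorname{Re}H(\beta y)\ge\lambda$ by (7). Apply Lemma 4.2 to $\beta y$ and use (6).

In the second case the $d$-th powers of $\mathbf\Omega_m$ form a regular polygon with $m/\gcd(m,d)\ge3$ vertices. Hence some $\omega\in\mathbf\Omega_m$ has $\operatorname{Re}H(\omega y)\ge\frac12|H(y)|\ge\frac12\lambda$. Apply Lemma 4.2 to $\omega y$ and use (6).

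For the third case, every real function $h$ of $\xi$ satisfies

$$2\,\mathsf E_\xi[h\operatorname{Re}\chi]\le\max h-\min h.\tag{8}$$

Indeed, $|\chi|=1$, and $\mathsf E_\xi\chi=0$ allows us to subtract from $h$ the midpoint of its range. For $h=\operatorname{Re}H(x_\xi)$, the left side is $\operatorname{Re}\mathsf E_\xi(\chi+\overline\chi)H(x_\xi)=\lambda$. By (6), Lemma 4.3 applies to $Y=\{x_\xi:\xi\in\mathbf\Omega_q^d\}$ with $\tau=\rho_m\kappa_H$. □

In [10], convexity of $\operatorname{Re}H$ is allowed as an alternative hypothesis. That case is already covered. Since $H(e^{\boldsymbol i\pi/d}x)=-H(x)$, a convex $\operatorname{Re}H$ is also concave, which forces $H=0$ when $d\ge2$.

### 4.2 Homogeneous polynomial with unity constraints or spherical constraint

**Theorem 4.5** *Let $H$ be any homogeneous polynomial of fixed degree $d\ge2$.*

*(1) $(H_\infty)$ has a randomized polynomial-time algorithm with ratio $\rho_\infty\kappa_H$, and with ratio $\frac32\rho_\infty\kappa_H$ when $d=2$.*

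*(2) $(H_S)$ has a deterministic polynomial-time algorithm with ratio $\kappa_H$.*

*Proof.* Any feasible $z$ can be multiplied by a phase so that $H(z)=|H(z)|$. It therefore suffices to make $|H(z)|$ large.

On the sphere, take $z=y/\|y\|$, or any unit vector if $y=0$. Then $|H(z)|\ge|H(y)|$, and (6) and (7) give the second statement.

For $(H_\infty)$, put $z_i(t)=(y_i+t)/(1+\overline{y_i}t)$ if $|y_i|<1$, and $z_i(t)=y_i$ otherwise. The map $z(t)$ is holomorphic near the closed unit disc and feasible when $|t|=1$. Draw $t$ uniformly from $\mathbf\Omega_\infty$. The mean value property gives $\mathsf E_t|H(z(t))|\ge|H(y)|$, and we again use (6) and (7).

When $d=2$, we use instead a substitution of the kind found in Harris [5]:

$$z_i(t)=\frac{x^1_i+2t\,x_i^2}{2+t\,\overline{x^1_i}\,x^2_i}.$$

This map is also holomorphic near the closed disc and feasible when $|t|=1$. It has $z(0)=\frac12x^1$ and $z'(0)=\frac34x^2$, so the derivative of $H(z(t))$ at $0$ is $\frac34L(x^1,x^2)$. Cauchy's formula gives $\mathsf E_t|H(z(t))|\ge\frac34|L(x^1,x^2)|\ge\frac32\lambda$. □

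Since $\frac32\rho_\infty>0.85$, the ratio for $(H_\infty)$ exceeds that of [10] for every $d\ge2$.

## 5 Conjugate form optimization

The counterpart of Lemma 4.1 is the following, also proved in Appendix A.

**Lemma 5.1** *Let $x^1,\dots,x^{2d}\in X$, and let $\xi$ be uniform on $\mathbf\Omega_q^{2d}$. Put*

$$x_\xi=\frac1{2d}\Big(\sum_{k\le d}\xi_k\overline{x^k}+\sum_{k>d}\xi_kx^k\Big)\in\operatorname{conv}X,\qquad\chi=\prod_{k\le d}\xi_k\prod_{k>d}\overline{\xi_k}.$$

*Then $\mathsf E_\xi\,\chi\,C(x_\xi)=(d!)^2(2d)^{-2d}L(x^1,\dots,x^{2d})$.*

Let $(P)$ be $(C_m)$, $(C_\infty)$ or $(C_S)$. Maximizing $\operatorname{Re}L$ over $X^{2d}$ is a relaxation of $(P)$. Take $x^1,\dots,x^{2d}$ from Section 3, and let $Y=\{x_\xi:\xi\in\mathbf\Omega_q^{2d}\}$. Inequality (8) holds for the present $\chi$ as well. With $h=C(x_\xi)$, it gives

$$\mathsf E\Big[\max_YC-\min_YC\Big]\ge2\rho\,\kappa_C\,v(P).\tag{9}$$

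Note that $2\rho\kappa_C\le1$. Note also that a convex $C$ is nonnegative, because $C(-x)=C(x)$ and $C(0)=0$.

### 5.1 Conjugate form in the $m$-th roots of unity or with unity constraints

**Theorem 5.2** *Let $3\le m\le\infty$. Then $(C_m)$ has a randomized polynomial-time algorithm with ratio $2\rho_m\kappa_C$ if $C$ is convex, and with relative ratio $\rho_m\kappa_C$ if $C$ is square-free.*

*Proof.* If $C$ is convex, then $\min_YC\ge0$ in (9), and we apply Lemma 4.2 to the best point of $Y$. If $C$ is square-free, it is real-affine in each coordinate, and the claim follows from (9) and Lemmas 4.2 and 4.3. □

### 5.2 Conjugate form with spherical constraint

**Theorem 5.3** *$(C_S)$ has a deterministic polynomial-time algorithm with ratio $2\kappa_C$ if $C$ is nonnegative, and with relative ratio $\kappa_C$ for arbitrary $C$.*

*Proof.* Write a point of the unit ball as $y=tz$, with $0\le t\le1$ and $z\in\mathbf S^n$. Then $C(y)=t^{2d}C(z)$. If $C$ is nonnegative, then $C(z)\ge C(y)\ge0$, and (9) gives the first claim.

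In general, let $e$ be the first coordinate vector, and subtract the conjugate form $C(e)\|x\|^{2d}$ from $C$. This shifts the objective by a constant on the sphere, so relative ratios are unchanged. Now $C(e)=0$, and hence $\underline v(C_S)\le0$. It follows that

$$\underline v(C_S)\le C(y)\le\max\{C(z),C(e)\}.$$

This is (5), so Lemma 4.3 and (9), applied to the shifted form, finish the proof. □

## A Proofs of the polarization lemmas

Both proofs use the independence of the $\xi_k$ and the identities $\mathsf E\,\xi_k=\mathsf E\,\xi_k^2=0$, which hold because $q\ge3$.

*Proof of Lemma 4.1.* Expand

$$H(x_\xi)=d^{-d}\sum_{k_1,\dots,k_d}\xi_{k_1}\cdots\xi_{k_d}\,L(x^{k_1},\dots,x^{k_d}).$$

A term that omits some index has mean zero after multiplication by $\chi$ or $\overline\chi$. The other $d!$ terms correspond to permutations, and each equals $d^{-d}\,\overline\chi\,L(x^1,\dots,x^d)$. Finally, $\chi\overline\chi=1$ and $\mathsf E\,\overline\chi^2=0$. □

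*Proof of Lemma 5.1.* Expand $\chi\,C(x_\xi)$ in the $2d$ arguments of $L$. A term that omits some index again has mean zero, so only permutations of $1,\dots,2d$ remain. An index $k\le d$ placed among the last $d$ arguments contributes the factor $\xi_k^2$, which has mean zero. Thus only the $(d!)^2$ permutations that preserve the two groups survive. By partial symmetry, each contributes $(2d)^{-2d}L(x^1,\dots,x^{2d})$. □

## B Remarks on implementation

**Inexact semidefinite solutions.** Suppose that each program in Algorithm 3.3 is solved only within a factor $1-\varepsilon$, and let $\sigma^*=\max_s\sigma(A_s)$. The best computed solution has value at least $(1-\varepsilon)\sigma^*$. The proof of Lemma 3.2 then gives an expected value of at least $(2\tau_m-1-\varepsilon)\sigma^*$.

A small truncation recovers this loss. Redefine $\phi(\zeta)=0$ for $|\zeta|<\frac18$, an event of Gaussian probability $\delta=1-e^{-1/64}$. The correlation (3) becomes a real number $\alpha\in[\sqrt{\tau_m}-\delta/8,\sqrt{\tau_m}]$. The remainder $\phi(g_u)-\alpha g_u$ has squared norm $1-\delta-\alpha^2$. The same proof now gives the factor

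$$(1-\varepsilon)\alpha^2-(1-\delta-\alpha^2)\ \ge\ 2\tau_m-1+\frac\delta2-\varepsilon.$$

Replacing the zero entries of the output by independent uniform points of $\mathbf\Omega_m$ restores feasibility and leaves the expectation unchanged. Hence the fixed accuracy $\varepsilon=\delta/2$ suffices for Theorems 3.4 and 3.5.

**Large $m$.** The running time of Algorithm 3.3 is polynomial in $m$. The ratio (1) can also be reached with a number of semidefinite programs independent of $m$. Build $\Phi_n$ from the Fourier matrix of order two, and put $\beta=\omega_m^{\lfloor m/2\rfloor}$, so that $|1-\beta|\ge\sqrt3$. Each column of $\Phi_n$ is a sign vector, and so equals $(f-f')/(1-\beta)$ for some $f,f'\in\{1,\beta\}^n$. Enumerate these vectors $f,f'$, fewer than $4n$ in all, in place of the columns. Each factor $\sqrt{n_k}$ in (4) then grows by at most $2/\sqrt3$. Since $\sqrt3/2>\pi/4>\tau_m$, the resulting ratio is still at least (1).
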